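# The Exact Sparsity Threshold of Multichannel Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multichannel data are commonly represented in the tensor product of a spectral and a spatial dictionary. Coherence guarantees uniqueness in such a product for no more atoms than in a single factor. We determine the exact worst-case threshold for generic factors. For data with $m$ channels and $t$ samples, any $K$ atoms, with at most $k$ in each column and $l$ in each row of the coefficient matrix, are linearly independent as soon as $K\le(1-o(1))mt$ and $k/m+l/t\le1-o(1)$. Neither constant can be improved. Hence, when both factors are at least twice overcomplete, the product structure costs asymptotically nothing on any evenly distributed support. The same holds for any number of sufficiently redundant factors. For an arbitrary spatial dictionary, we give an asymptotically exact formula for the number of channels that a support requires. We deduce a sharp sampling condition for low-rank inpainting and the asymptotic form of a conjecture on graph rigidity.

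## Introduction

Multichannel data consist of $m$ channels of $t$ samples, stacked in an $m\times t$ matrix $\mathbf X$. Bobin, Moudden, Fadili and Starck [1] model them as

$$\mathbf X=\Xi\,\alpha\,\Phi,$$

where $\Xi$ is an $m\times M$ spectral dictionary, $\Phi$ is a $T\times t$ spatial dictionary and $\alpha$ is sparse. Separating the morphological components of $\mathbf X$ amounts to solving

$$\min_\alpha\|\alpha\|_0\quad\text{s.t.}\quad\mathbf X=\Xi\alpha\Phi.\tag{1}$$

Their uniqueness condition is $\|\alpha\|_0<\frac12(1+1/\max\{\mu_\Xi,\mu_\Phi\})$, where $\mu$ denotes coherence. For unions of orthonormal bases, this allows $O(\sqrt{\min(m,t)})$ atoms for $mt$ data. Their experiments use far more. How many atoms can a product dictionary really tell apart?

Without a condition on the support, the product is no better than its worse factor [2, 3], because all the atoms may lie in one row or column of $\alpha$. Supports with few active rows are treated in [4]. Dasarathy et al. [5] introduced *distributed* supports, which have few entries in every row and column. They recovered each fixed such matrix by $\ell_1$ minimization, losing a squared logarithm. Sharp $\ell_1$ thresholds for structured dictionaries, such as [6], concern random supports.

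Coding theory asks the same question about tensor codes. A counting criterion for generic factors was conjectured in [7] and disproved in [8]. The problem is dual to generic matrix completion [9]. Product expansion gives independence of all distributed supports of small constant density, for two factors [10, 11] and, over large fields, for more [12]. An analytic approach to product expansion is taken in [13]. To our knowledge the optimal density was unknown, even for two factors.

**Contributions :** Section 1.2 computes the number of channels that a support needs, for any spatial dictionary. Sections 1.3 and 1.4 deduce the exact uniqueness threshold for generic factors. Section 2 applies it to inpainting and rigidity. Section 3 obtains the exact threshold for products of any order. Proofs are in the appendix.

## Notations and definitions

We write $\xi_i$ for the columns of $\Xi$ and $\phi_j$ for the rows of $\Phi$. A support $\Lambda\subset[M]\times[T]$ has rows $\Lambda_i=\{j:(i,j)\in\Lambda\}$. It has $K$ elements, of which at most $k$ lie in any column and at most $l$ in any row. It is *$\epsilon$-distributed* if $k\le\epsilon M$ and $l\le\epsilon T$. It is *independent* if the atoms $\xi_i\otimes\phi_j$, $(i,j)\in\Lambda$, are linearly independent.

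Factors are *generic* if their entries are jointly algebraically independent over $\mathbb Q$. This holds almost surely under any law with a density. Independence means that a minor, which is an integer polynomial in the entries, is nonzero. So a support that is independent for one choice of factors is independent for all generic factors. In particular, one generic dictionary serves all such supports at once.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## 1 Uniqueness Of Sparse Multichannel Representations

### 1.1 Two obstructions

**Counting :** A support with $K>mt$ is dependent.

**Shared vectors :** Let $\Lambda$ consist of $r\ge2$ full $k\times l$ blocks on disjoint rows and columns, with $k>m/r$ and $l>(1-1/r)t$. Suppose each block is independent. The $r$ spatial spans then share a vector $w\ne0$, and the $r$ spectral spans satisfy a nontrivial relation $v_1+\dots+v_r=0$. Thus $\sum_av_a\otimes w=0$, and $\Lambda$ is dependent in every dictionary. Here $K/(mt)$ can be close to $1-1/r$ while $k/m+l/t$ is close to $1$.

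We will show that staying below these two limits is asymptotically sufficient.

### 1.2 How many channels does a support need?

Fix any $\Phi$ and put $W_i=\operatorname{span}\{\phi_j:j\in\Lambda_i\}$. The support is independent exactly when the spatial atoms of each row are independent and the map

$$\bigoplus_iW_i\to\mathbb R^m\otimes\mathbb R^t,\qquad(w_i)\mapsto\sum_i\xi_i\otimes w_i\tag{2}$$

is injective. Define the *load* of the subspaces $W_i$ by

$$\kappa=\max_{0\ne E\subset\mathbb R^t}\frac1{\dim E}\sum_i\dim(W_i\cap E),$$

where $E$ ranges over subspaces.

**Theorem 1 (Number of channels).** *Let $W_1,\dots,W_M$ be any subspaces of $\mathbb R^t$, with load $\kappa$, and let $0<\eta\le1/2$.*

*(i) If $m<\kappa$, the map (2) is never injective.*

*(ii) If $\kappa\le(1-\eta)m$ and $\eta^4m\ge C_0\log(2mt)$, it is injective for almost every $\Xi$.*

When the $W_i$ are lines, Edmonds' partition theorem [14] gives the exact answer $\lceil\kappa\rceil$. For bounded $t$, related quantities govern local properties of random linear codes [15]. A criterion of this kind was proposed for tensor codes in [16], conditionally on a matroid conjecture. Theorem 1 is unconditional and allows $t$ to be exponential in $m$.

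### 1.3 Generic dictionaries

For a generic spatial dictionary, the load can be bounded by counting entries.

**Proposition 1 (Load).** *If $\Phi$ is generic and $l<t$, then*

$$\kappa\le\max\Big\{\frac Kt,\ \frac{k}{1-l/t}\Big\}.$$

*For almost every union $\Phi$ of orthonormal bases, the same bound holds with $2k$ in place of $k$.*

**Theorem 2 (Independence).** *Let $\Xi,\Phi$ be generic, $0<\eta\le1/2$ and $\eta^4\max(m,t)\ge C_0\log(2mt)$. Every support satisfying*

$$K\le(1-\eta)\,mt\qquad\text{and}\qquad\frac km+\frac lt\le1-\eta\tag{3}$$

*is independent.*

*If $\eta^4m\ge C_0\log(2mt)$, the same holds for almost every $\Xi$ and almost every union $\Phi$ of orthonormal bases, with $2k$ in place of $k$.*

One may thus take $\eta=O((\log n/n)^{1/4})$ for generic factors, where $n=\max(m,t)$. There is no restriction on $M$ or $T$.

### 1.4 The uniqueness threshold

Let $M,T\to\infty$ with $m/M\to\delta_1$ and $t/T\to\delta_2$, both in $(0,1)$. Put

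$$\epsilon^\star=\frac{\delta_1\delta_2}{\max\{1,\delta_1+\delta_2\}}.$$

**Corollary 1 (Threshold).** *For generic factors of sufficiently large size:*

*(i) If $\epsilon<\epsilon^\star$, every $\epsilon$-distributed support is independent. Almost every $\alpha$ with that support is the unique solution of (1).*

*(ii) If $\epsilon<\epsilon^\star/2$, distinct $\epsilon$-distributed matrices always give distinct data.*

*If $\delta_1+\delta_2\le1$ or $\delta_1=\delta_2$, each statement fails above its threshold, for every choice of factors.*

For unions of $D'\ge2$ generic spectral bases and $D\ge2$ generic spatial bases, the threshold is exactly $\epsilon^\star=1/(DD')$. This corresponds to $(1-o(1))mt$ active atoms, as many as there are data.

## 2 Applications To Some Inverse Problems

### 2.1 Multichannel inpainting

Suppose that $n$ channels of $n$ samples are mixtures of $r$ unknown sources, so that $\mathbf X$ has rank $r$. Put

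$$f(n,r)=\max\Big\{\frac{n+r}2,\ 2r-\frac{r^2}n\Big\}.$$

**Corollary 2 (Worst-case masks).** *Let $\eta>0$, $n\ge n_0(\eta)$ and $2\le r<n$. For almost every $\mathbf X$ of rank $r$, every mask that keeps at least $f(n,r)+\eta n$ entries of each row and column leaves finitely many completions of rank $r$. This is false with $f(n,r)-\eta n$.*

For $r\ge n/2$, the bound is the number of degrees of freedom per row. No randomness or expansion of the mask is needed.

### 2.2 Equal factors and rigidity

Covariance sketching [5] uses the same factor twice. The threshold is unchanged.

**Proposition 2 (Equal factors).** *Let $\eta>0$ and $n\ge n_0(\eta)$. Let $\Xi$ be a generic $m\times n$ matrix with $m\ge\max\{2k,\sqrt{nk}\}+\eta n$. If $\alpha$ has at most $k$ nonzero entries in each row and column and $\Xi\alpha\Xi^T=0$, then $\alpha=0$.*

Krivelevich, Lew and Michaeli [17] conjectured that a graph on $n$ vertices is generically rigid in $\mathbb R^d$ if its minimum degree is at least $\max\{(n+d)/2-1,\ 2d-d(d+1)/n\}$. This was proved when $d/n$ is small [17, 18]. We obtain its asymptotic form for all $d$.

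**Corollary 3 (Rigidity).** *Let $\eta>0$, $n\ge n_0(\eta)$ and $1\le d<n$. Every graph on $n$ vertices with minimum degree at least $f(n,d)+\eta n$ is generically rigid in $\mathbb R^d$.*

## 3 Steps Ahead - More Than Two Factors

The model of [1] extends to arrays of order $p$. A support in $[n]^p$ is $\epsilon$-distributed if it has at most $\epsilon n$ points on every axis-parallel line.

**Theorem 3 (All orders).** *Fix $p\ge2$, rates $\delta_1,\dots,\delta_p\in(0,c/p^2]$ and $\epsilon<\delta_1\cdots\delta_p$. Let $\Xi_1,\dots,\Xi_p$ be generic, with $\Xi_h$ of size $\lceil\delta_hn\rceil\times n$. For $n$ large, every $\epsilon$-distributed support is independent in $\Xi_1\otimes\dots\otimes\Xi_p$.*

The threshold is exact, since a distributed support can have $\lfloor\epsilon n\rfloor n^{p-1}$ points.

**Relation to coding theory :** The relevant minors remain nonzero polynomials modulo all sufficiently large primes. Over such fields, and under the hypotheses of Theorem 3, random codes with parity-check matrix $\Xi_1\otimes\dots\otimes\Xi_p$ therefore correct all distributed erasure patterns, asymptotically up to the Singleton bound.

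## 4 Conclusion

On evenly distributed supports, sufficiently redundant generic product dictionaries identify asymptotically as many atoms as the dimension of the data allows. These results concern uniqueness. They provide neither an efficient search for an unknown support nor a bound on noise amplification. They also leave three cases open: two factors that are both unions of orthonormal bases, unequal rates with $\delta_1+\delta_2>1$, and larger rates when $p\ge3$.

## Appendix : Proofs

We use the following standard fact [19]. Let $G$ be an $m\times\nu$ standard Gaussian matrix. Let $\zeta$ be the largest distance from a singular value of $G$ to $[\sqrt m-\sqrt\nu,\sqrt m+\sqrt\nu]$. Then $\mathbb P(\zeta>u)\le2e^{-u^2/2}$. Consequently $\mathbb Ee^{\zeta^2/4}\le3$, and

$$\mathbb Ee^{\lambda\zeta}\le3e^{\lambda^2}.\tag{4}$$

### Proof of Theorem 1

For (i), the map (2) sends $\bigoplus_i(W_i\cap E)$ into $\mathbb R^m\otimes E$, and we compare dimensions.

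For (ii), we first balance the subspaces and then compare (2) with a scalar Gaussian matrix. The first step is a form of the scaling principle of [20, 21]. The second adapts the moment comparison of [22], using Chebyshev polynomials as in [23].

**Lemma 1.** *If $\nu>\kappa$, there is an invertible matrix $A$ such that the orthogonal projections $P_i$ onto $AW_i$ satisfy $\sum_iP_i\preceq\nu I$.*

*Proof.* Let the columns of $J_i$ be a basis of $W_i$. For positive definite $R$, put

$$F(R)=\sum_i\log\det(J_i^TRJ_i)-\nu\log\det R+\operatorname{tr}R.$$

At a critical point,

$$\sum_iJ_i(J_i^TRJ_i)^{-1}J_i^T+I=\nu R^{-1}.$$

Multiplying on both sides by $A=R^{1/2}$ gives $\sum_iP_i+R=\nu I$. So it suffices to show that $F$ attains its minimum.

Write $R=O\operatorname{diag}(e^{r_a})O^T$, with $O$ orthogonal and $r_1\le\dots\le r_t$. Fix an orthogonal $O_0$, and let $E_a$ be the span of its first $a$ columns. Let $I_i$ be the set of indices $a$ at which $\dim(W_i\cap E_a)$ increases, and put $d_a=|\{i:a\in I_i\}|$. By the definition of the load, $d_1+\dots+d_a\le\kappa a$.

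The minor of $O_0^TJ_i$ on the rows $I_i$ is nonzero, as an echelon basis of $W_i$ shows. For $O$ near $O_0$, the Cauchy–Binet formula therefore gives

$$\log\det(J_i^TRJ_i)\ge\sum_{a\in I_i}r_a-\text{const}.$$

The negative parts $r_a^-$ are nonincreasing, so summation by parts gives $\sum_ad_ar_a^-\le\kappa\sum_ar_a^-$. Hence

$$F(R)\ge\sum_a\big[(\nu-\kappa)r_a^-+e^{r_a}-\nu r_a^+\big]-\text{const}.$$

By compactness of the orthogonal group, one constant serves for all $O$. The right side tends to infinity with $\max_a|r_a|$. ∎

Now let $J_1,\dots,J_M$ be any matrices with $t$ rows, and let $g_i$ be independent standard Gaussian vectors in $\mathbb R^m$. Put

$$B=[\,g_1\otimes J_1\ \cdots\ g_M\otimes J_M\,],\qquad H=B^TB.$$

Wick's formula gives $\mathbb E\operatorname{tr}H^s=\sum_\pi w(\pi)$, summed over the pairings $\pi$ of the $2s$ letters of the word $B^TB\cdots B^TB$. Let $w_0(\pi)$ be the corresponding term when $B$ is replaced by $G$.

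**Lemma 2.** *Suppose that $P_i=J_iJ_i^T$ satisfies $P_i\preceq I$ and $\sum_iP_i\preceq\nu I$, with $\nu$ a positive integer. Then $|w(\pi)|\le t\,w_0(\pi)$ for every $\pi$.*

*Proof.* Each letter carries a channel index in $[m]$ and a block index in $[M]$. The matrix products, the trace and the pairing identify the channel indices into $a$ classes and the block indices into $b$ classes. Then $w_0(\pi)=m^a\nu^b$, while

$$w(\pi)=m^a\operatorname{tr}\sum P_{i_1}\cdots P_{i_s},$$

where the sum is over sequences that are constant on each of the $b$ classes.

Attach to each class an auxiliary tensor factor, with matrix units $e_{ij}$ for $0\le i,j\le M$. Replace the occurrences of that class in the product as follows:

- the first by $\sum_iP_i\otimes e_{0i}$, of norm at most $\sqrt\nu$;
- each intermediate one by $\sum_iP_i\otimes e_{ii}$, of norm at most $1$;
- the last by $\sum_iP_i\otimes e_{i0}$, of norm at most $\sqrt\nu$.

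For a class that occurs once, use $\sum_iP_i\otimes e_{00}$, of norm at most $\nu$. The sum above is the block of the resulting product in which all auxiliary indices are $0$. Its norm is therefore at most $\nu^b$. ∎

**Reduction to a tight family.** Put $\nu=\lfloor(1-\eta/2)m\rfloor$. For $C_0$ large, $m/2\le\nu<m$ and $\nu-1>\kappa$. An invertible change of coordinates in $\mathbb R^t$ does not affect injectivity. By Lemma 1 we may thus assume that $\sum_iP_i\preceq(\nu-1)I$.

The matrix $\nu I-\sum_iP_i\succeq I$ has integer trace. By the Schur–Horn theorem, it is a sum of rank-one orthogonal projections. Add the corresponding lines to the family, and let the columns of each $J_i$ be an orthonormal basis of $W_i$. Then $H$ has order $\nu t$, and

$$\mathbb EB^TB=mI,\qquad\mathbb EBB^T=\nu I.$$

The matrix $B$ is either almost surely injective or never injective. Assume the latter.

**Removing adjacent pairs.** In the word $B^TB\cdots B^TB$ of length $2s$, choose a set of disjoint pairs of adjacent letters. Replace each chosen $B^TB$ by $-m$ and each chosen $BB^T$ by $-\nu$. The sum over all choices is a polynomial $q_s(H)$.

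By inclusion–exclusion, $\mathbb E\operatorname{tr}q_s(H)$ is the sum of $w(\pi)$ over the pairings that pair no adjacent letters. The same identity holds for $G$. Lemma 2 thus gives

$$\mathbb E\operatorname{tr}q_s(H)\le t\,\mathbb E\operatorname{tr}q_s(G^TG).\tag{5}$$

We have $q_0=1$, $q_1(x)=x-m$ and $q_s(0)=(-m)^s$. Expanding at the end of the word gives

$$q_{s+1}=(x-m-\nu)q_s-m\nu\,q_{s-1}.$$

In terms of the Chebyshev polynomials of the second kind,

$$\tilde q_s(x):=\frac{q_s(x)}{(m\nu)^{s/2}}=U_s(y)+\sqrt{\frac\nu m}\,U_{s-1}(y),\qquad y=\frac{x-m-\nu}{2\sqrt{m\nu}}.$$

Take $s$ even. Then $|\tilde q_s|\le(2s+1)e^{s\theta}$ whenever $|y|\le\cosh\theta$ with $\theta\ge0$. Moreover $\tilde q_s\ge0$ when $|y|\ge1$, because $U_s(y)\ge|U_{s-1}(y)|$ there.

**The contradiction.** Since $H$ has a zero eigenvalue and $\tilde q_s(0)=(m/\nu)^{s/2}\ge e^{\eta s/4}$,

$$\operatorname{tr}\tilde q_s(H)\ge e^{\eta s/4}-\nu t(2s+1).$$

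Every eigenvalue of $G^TG$ satisfies

$$|y|\le1+\frac{3\zeta}{\sqrt m}+\frac{\zeta^2}m\le\cosh\theta,\qquad\text{where}\quad\theta=\frac{3\sqrt\zeta}{m^{1/4}}\le\frac\eta8+\frac{18\zeta}{\eta\sqrt m}.$$

Combining these bounds with (4) and (5) yields

$$e^{\eta s/4}\le4\nu t(2s+1)\exp\Big(\frac{\eta s}8+\frac{324s^2}{\eta^2m}\Big).$$

Let $s$ be the largest even integer not exceeding $\eta^3m/5184$. We get $e^{\eta s/16}\le12tm^2$, whereas $\eta s\ge\eta^4m/5184-1$. This is impossible when $C_0$ is large. ∎

### Proof of Proposition 1

In both cases any $t$ spatial atoms are independent. For orthonormal bases, this is seen by specializing the bases to signed permutation matrices. So $\dim W_i=l_i:=|\Lambda_i|$, and we discard empty rows.

Let $E$ have dimension $w$. Put $q=t-w$ and $u_i=\dim(W_i\cap E)$. Let $\beta=1$ in the generic case and $\beta=2$ in the orthonormal case. We first prove

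$$\sum_iu_i(q-l_i+u_i)\le\beta k\,wq.\tag{6}$$

This is an algebraic analogue of Shearer's inequality [24].

Let $d$ be the universal $\mathbb Q$-derivation of $\mathbb R$. The dimension of the real span of the differentials of finitely many numbers equals their transcendence degree [25, Theorem 16.14]. Write $E=\ker R$, where the $q\times t$ matrix $R$ contains an identity submatrix of order $q$. The entries of $dR$ span a space $\mathcal D$ of dimension at most $wq$.

Put

$$V_i=\Big\{x\in\mathbb R^{\Lambda_i}:\sum_jx_j\phi_j\in E\Big\},\qquad L_i=(E+W_i)^\perp.$$

These have dimensions $u_i$ and $q-l_i+u_i$. Let $N_i$ be the image of $V_i\otimes L_i$ under

$$x\otimes\lambda\mapsto\sum_{j\in\Lambda_i}x_j\langle\lambda,d\phi_j\rangle.\tag{7}$$

Set $v=\sum_jx_j\phi_j$ and write $\lambda=R^Tz$. Differentiate $Rv=0$ and multiply by $z^T$. Since $\lambda\perp W_i$, the right side of (7) equals $-z^T(dR)v$. Thus $N_i\subset\mathcal D$.

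*Generic case.* The differentials of the entries of $\Phi$ are linearly independent. So (7) is injective, and each of these differentials appears in at most $k$ of the spaces $N_i$.

*Orthonormal case.* For $j,j'$ in the same basis, put $\omega_{jj'}=\langle d\phi_j,\phi_{j'}\rangle=-\omega_{j'j}$. These forms span the differentials of the entries of $\Phi$. For $D$ bases, the entries almost surely have transcendence degree $Dt(t-1)/2$, so the forms with $j<j'$ are independent. The right side of (7) is

$$\sum x_j\langle\lambda,\phi_{j'}\rangle\,\omega_{jj'},$$

summed over $j\in\Lambda_i$ and $j'\notin\Lambda_i$ in the same basis. An element of $L_i$ is determined by its inner products with the atoms of any one basis outside $\Lambda_i$. So (7) is again injective. Each $\omega_{jj'}$ appears in at most $2k$ of the $N_i$.

In either case, order the independent forms. The nonzero vectors of $N_i$ have $\dim N_i$ distinct leading forms. Each of these is also a leading form of $\sum_iN_i$, which has at most $wq$ of them. Each occurs for at most $\beta k$ indices $i$. This proves (6).

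Let $u=\sum_iu_i$, and suppose that $u>Kw/t$. Then $q>0$. With $z_i=u_i/l_i$, concavity gives

$$\sum_iu_i(l_i-u_i)\le l\sum_il_iz_i(1-z_i)\le lu\Big(1-\frac uK\Big)\le\frac{luq}t.$$

Substituting in (6) gives $u(1-l/t)\le\beta kw$, as required. ∎

### Proofs of Theorem 2 and Corollary 1

For generic factors we may transpose and assume $m\ge t$. Condition (3) gives $l<t$, $K/t\le(1-\eta)m$ and $k/(1-l/t)\le(1-\eta)m$. Proposition 1 and Theorem 1 prove independence. The orthonormal case is identical, without transposing.

For $\epsilon<\epsilon^\star$ and large sizes, (3) holds with a fixed $\eta>0$ for every $\epsilon$-distributed support $\Lambda$, even after one more element is added. So $\Lambda$ is independent and its span contains no other atom. The span of any other support of size at most $K$ therefore meets the span of $\Lambda$ in a proper subspace. Avoiding these finitely many subspaces proves (i). Applying independence to the difference of two matrices proves (ii).

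Now let $\epsilon>\epsilon^\star$. If $\delta_1+\delta_2\le1$, filling the rows or columns cyclically gives an $\epsilon$-distributed support with $(\epsilon-o(1))MT>mt$ elements. If $\delta_1=\delta_2>1/2$, use the example of Section 1.1 with $r=2$. In both cases the support is dependent, so every matrix with that support has a sparser representation.

Finally, an Euler tour argument splits any support into two parts, each containing at most half of every row and column, rounded up. Splitting a dependence relation in this way shows that (ii) fails above $\epsilon^\star/2$. ∎

### Proof of Corollary 2

Put $m=t=n-r$. Choose $\Xi,\Phi$ of full rank with $\Xi\mathbf X=0$ and $\mathbf X\Phi=0$. The tangent space at $\mathbf X$ to the matrices of rank $r$ is $\{\alpha:\Xi\alpha\Phi=0\}$. So masking has an injective differential exactly when the set of missing entries is independent. This is the duality of [9]. Since the variety of matrices of rank at most $r$ is irreducible, the generic fibre is finite in that case, and has positive dimension otherwise.

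The missing set has $k,l\le\min\{m/2,m^2/n\}-\eta n$. This forces $m\ge2\eta n$ and implies (3), so Theorem 2 applies. For the converse, hide two disjoint square blocks of side $\lfloor m/2\rfloor+1$, or a regular pattern of degree $\lfloor m^2/n\rfloor+1$. ∎

### Proofs of Proposition 2 and Corollary 3

We may assume $k\le n$. Fix the support. It suffices to construct one suitable $\Xi$.

Choose an integer $h$ with $2/(h+1)\le\eta/3$, and put $L=h(h+1)/2$. Choose $c_1,\dots,c_L\in\mathbb R^h$ such that the matrices $c_gc_g^T$ are independent. Split $[n]$ randomly into $L$ groups. By Hoeffding's inequality, for $n$ large we may assume that every group has at most $n'=\lceil n/L+n^{2/3}\rceil$ elements. We may also assume that every row and column of the support meets each group in at most $k/L+n^{2/3}$ elements.

Put $m_0=\max\{2k,\sqrt{nk}\}$. Give group $g$ its own generic factor $A_g$, with $m'=\lceil(m_0+\eta n/3)/L\rceil$ rows. Every block $\alpha_{gg'}$ satisfies (3) with dimensions $m',m'$ and a margin depending only on $\eta$.

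Let $\Xi$ consist of $\operatorname{diag}(A_1,\dots,A_L)$ and $hn'$ further rows. In these further rows, the $j$-th element of group $g$ receives the column $c_g\otimes e_j$. There are at most $m_0+2\eta n/3+o(n)\le m$ rows in all, and we pad with zeros.

Suppose $\Xi\alpha\Xi^T=0$. Then $A_g\alpha_{gg'}A_{g'}^T=0$, so $\alpha_{gg'}=0$ for $g\ne g'$ by Theorem 2. The further rows now give $\sum_gc_gc_g^T\otimes\alpha_{gg}=0$, with the blocks padded to order $n'$. Hence $\alpha=0$.

For Corollary 3, take $m=n-d-1$. The complement of the graph has maximum degree

$$k\le\min\{(n-d)/2,\ (n-d)^2/n\}-\eta n,$$

so Proposition 2 applies with $\eta/3$. Rescale the columns of the generic $\Xi$ so that its kernel contains the all-ones vector. Complete this vector to a basis of the kernel, and use the other $d$ basis vectors as the coordinates of points $x_1,\dots,x_n$. These points affinely span $\mathbb R^d$.

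For an infinitesimal motion $(v_i)$ of the graph, the matrix $\alpha_{ij}=\langle x_i-x_j,v_i-v_j\rangle$ is supported on the non-edges. Expanding the product shows that $\Xi\alpha\Xi^T=0$, so $\alpha=0$. The motion thus preserves all distances to first order and is trivial. One infinitesimally rigid realization implies generic rigidity. ∎

### Proof of Theorem 3

We bound the load of the slices of the support by showing that they form a nearly tight family with a spectral gap. That these two properties imply exact scalability is an idea from [26].

For a random matrix $A$, write $\|A\|_{L^s}=(\mathbb E\|A\|^s)^{1/s}$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent with law $N(0,I_m/m)$. Let the matrices $J_j$ have $t$ rows, with $\|J_j\|^2\le\rho$ and $\|\sum_jJ_jJ_j^T\|\le\sigma$. Put $B=[\xi_j\otimes J_j]_j$. For even $s\ge2$ with $\log(tn)\le s\le m$, and with $\omega=(\sigma+\rho s)/m$,*

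$$\|B^TB-\operatorname{diag}(J_j^TJ_j)\|_{L^s}\le C(\sqrt{\rho\omega}+\omega),\tag{8}$$

$$\Big\|\sum_j\xi_j\xi_j^T\otimes J_jJ_j^T\Big\|_{L^s}\le C\Big(\rho+\frac\sigma m\Big).\tag{9}$$

*Proof.* Normalize $\rho=1$. Put $\nu=\min(n,\lceil\sigma\rceil)$ and $H=mB^TB$. The moment $\mathbb E\operatorname{tr}(H-\mathbb EH)^s$ is the sum of $w(\pi)$ over the pairings with no pair $\{2a-1,2a\}$. By Lemma 2, it is at most $t\nu\,\mathbb E\|G^TG-mI\|^s$. Since

$$\|G^TG-mI\|\le2\sqrt m(\sqrt\nu+\zeta)+(\sqrt\nu+\zeta)^2,$$

we obtain (8). The matrix in (9) is $BB^T$, so (9) follows from (8). ∎

**Setting.** Fix the support. It again suffices to find one choice of factors. Put

$$k=\lfloor\epsilon n\rfloor,\qquad m_h=\lceil\delta_hn\rceil,\qquad d_h=m_1\cdots m_h,\qquad\theta^2=\max_h\delta_h.$$

Slice the support along its last coordinate. Add singletons to the resulting family of subsets of $[n]^{p-1}$ until every point is covered exactly $k$ times. Call this family $\mathcal S_{p-1}$. Its total size is $K=kn^{p-1}$.

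Define $\mathcal S_{h-1}$ recursively as the family of slices $S_j$, $j\in[n]$, of the sets $S\in\mathcal S_h$, counted with multiplicity. The members of $\mathcal S_h$ have at most $k$ points on each line, and they cover every point of $[n]^h$ exactly $K/n^h$ times.

Write $\Psi_h=\Xi_h\otimes\Psi_{h-1}$, with $\Psi_0=1$. Let $\Psi_{h,S}$ consist of the columns indexed by $S$, and put

$$N_h(Y)^2=\sum_{S\in\mathcal S_h}\|\Psi_{h,S}^TY\Psi_{h,S}\|_F^2.$$

With $\gamma_h=C_1h\theta$, we construct factors for $h\le p-1$ such that:

- (a) $\|\Psi_{h,S}^T\Psi_{h,S}-I\|\le\gamma_h$ for all $S\in\mathcal S_h$;
- (b) $\|(d_h/n^h)\Psi_h\Psi_h^T-I\|\le\gamma_h$;
- (c) $N_h(Y)\le\gamma_h\sqrt{K/d_h}\,\|Y\|_F$ whenever $\operatorname{tr}Y=0$.

The constant $c$ is chosen so that $\gamma_p\le1/10$. All three properties are trivial for $h=0$.

**Induction step.** Write $m=m_h$, and draw the columns $\xi_j$ of $\Xi_h$ as in Lemma 3. For $S\in\mathcal S_h$, put $J_{Sj}=\Psi_{h-1,S_j}$ and $P_{Sj}=J_{Sj}J_{Sj}^T$. By (a) and (b) at level $h-1$,

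$$P_{Sj}\preceq2I,\qquad\sum_jP_{Sj}\preceq\sigma I,\qquad\sum_SP_{Sj}\preceq\tau I,$$

where

$$\sigma=\frac{2kn^{h-1}}{d_{h-1}}\le2\theta^2m,\qquad\tau=\frac{2m}n\cdot\frac K{d_h}.$$

The bound on $\sigma$ uses $\epsilon<\delta_1\cdots\delta_h\delta_p$.

We apply Lemma 3 with $s=2\lceil\log^2n\rceil$. For $n$ large, a maximum over polynomially many terms then costs at most a factor $2$ in $L^s$.

Since $\Psi_{h,S}=[\xi_j\otimes J_{Sj}]_j$, inequality (8) bounds the expected additional error in (a) by $C\theta$. The same bound holds for (b), because $\mathbb E\|(m/n)\Xi_h\Xi_h^T-I\|\le C\theta$.

For (c), we have $N_h(Y)=\mathcal N(Z)$, where

$$Z_{jj'}=(\xi_j\otimes I)^TY(\xi_{j'}\otimes I),\qquad\mathcal N(Z)^2=\sum_{S,j,j'}\|J_{Sj}^TZ_{jj'}J_{Sj'}\|_F^2.$$

Let $\bar Y$ be the average of the $m$ diagonal blocks of $Y$. It is traceless, and $\|\bar Y\|_F\le\|Y\|_F/\sqrt m$. The expectation of $Z_{jj'}$ is $\bar Y$ if $j=j'$ and zero otherwise. Hence

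$$\mathcal N(\mathbb EZ)=N_{h-1}(\bar Y)\le\gamma_{h-1}\sqrt{K/d_h}\,\|Y\|_F.$$

To bound the fluctuation, subtract an independent copy and rotate the pair $(\xi,\xi')$ by $\pi/4$. This standard decoupling gives

$$\mathbb E\sup_{\|Y\|_F\le1}\mathcal N(Z-\mathbb EZ)\le2\,\mathbb E\Big\|\sum_{j,j'}\xi_j\xi_j^T\otimes\xi'_{j'}\xi'^{\,T}_{j'}\otimes Q_{jj'}\Big\|^{1/2},$$

where $Q_{jj'}=\sum_SP_{Sj}\otimes P_{Sj'}\succeq0$. We have $\|Q_{jj'}\|\le2\tau$. The sum over either index has norm at most $\sigma\tau$, and the sum over both has norm at most $n\sigma\tau$. Applying (9) first in $\xi$ and then in $\xi'$ bounds the expected norm of the double sum by

$$C\tau\Big(1+\frac\sigma m+\frac{n\sigma}{m^2}\Big)\le C'\theta^2\frac K{d_h},$$

with $C'$ absolute.

The three additional errors thus have expectation $O(\theta)$. By Markov's inequality, some $\Xi_h$ satisfies (a), (b) and (c), provided $C_1$ is large enough.

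**The load.** Take $h=p-1$ and drop this subscript. Let $W_S$ be the range of $\Psi_S$, which has dimension $|S|$ by (a). Let $Y$ be an orthogonal projection of rank $r\le d/2$. Splitting off $(r/d)I$ and using (a) and (c),

$$N(Y)\le1.1\frac rd\sqrt K+0.1\sqrt{\frac{rK}d}\le0.9\sqrt{\frac{rK}d}.\tag{10}$$

Suppose that $\dim E=r\le d/2$, and let $Y$ project onto $E$. By (a), the matrix $\Psi_S^TY\Psi_S$ has at least $\dim(W_S\cap E)$ eigenvalues of size at least $0.9$. So (10) gives $\sum_S\dim(W_S\cap E)\le rK/d$.

Suppose instead that $E$ has codimension $r$, with $0<r<d/2$, and let $Y$ project onto $E^\perp$. By (b),

$$\sum_S\operatorname{tr}(\Psi_S^TY\Psi_S)=k\operatorname{tr}(Y\Psi\Psi^T)\ge0.9\,\frac{rK}d.$$

By (10) and the Cauchy–Schwarz inequality, the ranks of the matrices $\Psi_S^TY\Psi_S$ add up to at least $rK/d$. These ranks are $|S|-\dim(W_S\cap E)$. Hence $\sum_S\dim(W_S\cap E)\le(d-r)K/d$.

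The load is therefore exactly $K/d$, and

$$\frac Kd\le\frac{\epsilon}{\delta_1\cdots\delta_p}\,m_p.$$

Since $\log d=O(p\log n)$, Theorem 1 supplies a last factor $\Xi_p$ that makes the support independent. ∎
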